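\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lp}{\mathcal{L}^{+}}
\newcommand{\Lm}{\mathcal{L}^{-}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Derandomizing RESET by averaging its scores over the decoy splits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RESET lets an arbitrary learner rescore hypotheses using side information, and keeps finite-sample error control by spending a random subset of the decoys on training. Its discoveries depend on that random subset, and removing the dependence by averaging e-values is reported to cost substantial power. We ask what happens if one averages the scores instead and then counts all the decoys. Without a correction, the false discovery rate can approach one. We prove that an explicit correction, computed from the mean and variance of each score across splits, restores finite-sample control of the false discovery rate or exceedance for every learner. For $m$ hypotheses whose scores do not pile up at the cutoff, the correction is at most of order $m^{2/3}$, up to a logarithm, and this exponent cannot be improved. A stratified version is asymptotically lossless: for every learner and every dataset on which RESET, run at a slightly smaller level, discovers on average a fixed fraction of the hypotheses, it discovers asymptotically at least as many. Finally, we give problems in which score averaging finds every false null while e-value averaging fails with every learner.
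\end{abstract}

\noindent\textbf{Keywords:} multiple hypothesis testing, competition, derandomization, bagging, FDR control, FDX control

\section{Introduction}

A list of discoveries from $m$ hypothesis tests is usually judged by its false discovery proportion (FDP), the share of its entries that are true nulls. Control of the false discovery rate (FDR) means $\E[\mathrm{FDP}]\le\alpha$. Control of the false discovery exceedance (FDX) means $\PP(\mathrm{FDP}>\alpha)\le\gamma$.

RESET, due to Freestone, Noble and Keich \cite{fnk}, offers either guarantee while allowing any learning algorithm to reorder the hypotheses. It divides the decoys at random, trains on one part, and estimates the number of false discoveries from the other. Two analysts with the same data will therefore report different lists. The authors note that the e-value method of \cite{rb} can merge many runs with FDR control, but that it lost substantial power in their preliminary analysis. They leave this problem open.

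Each run of RESET produces a score for every hypothesis, and every decoy is held out of training in some of the runs. This suggests a question that does not seem to have been asked. Can we give each hypothesis its average held-out score, and then hold a single competition in which all the decoys count? The resulting list would not depend on a seed. However, each averaged score depends on all the other labels, so the conditional independence behind RESET's guarantee is lost.

We show that the answer is yes, provided the decoy count is corrected for the hypotheses whose scores lie close to the cutoff. We call the procedure \emph{Bagged RESET}. It controls the FDR or FDX in finite samples under RESET's own assumption, with no stability condition on the learner (Theorem~\ref{thm:main}). We determine the exponent of the worst-case correction (Proposition~\ref{prop:size} and Theorem~\ref{thm:lower}). We then use it to derandomize RESET with asymptotically no loss for any learner (Theorem~\ref{thm:lossless}), and show that it can succeed where e-value averaging cannot (Theorem~\ref{thm:evalue}).

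\section{Background}

We recall RESET in Section~\ref{sec:reset}, and discuss earlier work on derandomization and on bagging in Sections~\ref{sec:derand} and~\ref{sec:bag}.

\subsection{Competition-based multiple testing and RESET}
\label{sec:reset}

Each hypothesis $i\in[m]$, $m\ge2$, has a winning score $W_i$, side information $\mathbf{x}_i$ and a label $L_i\in\{\pm1\}$. The \emph{targets} are $\Lp=\{i:L_i=1\}$ and the \emph{decoys} are $\Lm=\{i:L_i=-1\}$. Let $N$ be the set of true nulls. A true null is a target with probability at most a known $c_0\in(0,1)$, and we put $\rho=c_0/(1-c_0)$. Independent p-values can be converted to this form \cite[Section 5.1]{fnk}.

RESET puts each decoy into a training set $T$ independently with probability $s\in(0,1)$. A \emph{learner} then returns real scores $f_1(T),\dots,f_m(T)$. It may use $W$, $\mathbf{x}$ and its own randomness, but it sees the labels only through $T$. We require only that its scores have finite variance.

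The hypotheses outside $T$ are ranked by score, with ties broken at random. Let $A_u$ be the number of decoys among the first $u$. For FDR control, RESET applies Selective SeqStep+ (SSS+) \cite{bc}, which reports the targets up to the last position $\tau$ satisfying
\begin{equation}
\label{eq:sss}
\omega\,(A_\tau+1)\le\alpha\max(\tau-A_\tau,1),\qquad \omega=\frac{\rho}{1-s}.
\end{equation}
For FDX control it applies the stepdown procedure of \cite{luo} instead.

\subsection{Derandomization}
\label{sec:derand}

The method of Ren and Barber \cite{rb} gives each discovery of a run the e-value $m/\{\omega(A_\tau+1)\}$ and gives every other hypothesis zero. It averages these over runs and applies the e-BH procedure \cite{wr}. Bashari et al.\ \cite{bashari} treat split conformal novelty detection in a similar way. These methods control the FDR but not the FDX.

Selection frequencies across knockoff draws can be used to bound the number of false discoveries \cite{rwc}, and FDP bounds for aggregated knockoffs are studied in \cite{blain}. In both works the labels are redrawn in each run. Ramdas \cite{ramdas} merges runs into fractional allocations, whose guarantee does not pass to a thresholded list. Full conformal novelty detection \cite{lpr} avoids splitting, but needs an exchangeable null sample, which the decoys are not. Perets and Mannor \cite{pm} fit a particular kernel model to all the data and obtain approximate FDR control under stability hypotheses.

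We know of no earlier finite-sample FDP bound for a competition run on the averaged scores of an arbitrary learner.

\subsection{Related work on bagging}
\label{sec:bag}

Averaging over resamples is Breiman's bagging \cite{breiman}, and it has been used for learning from positive and unlabelled data \cite{mv}. Soloff, Barber and Willett \cite{sbw} showed that bagging makes every bounded algorithm stable on average, and Liang and Barber \cite{lb} extended this to changes of many observations. The variance bound in Lemma~\ref{lem:cross} is of that kind. It is an instance of the tensorization of maximal correlation \cite{wits}.

Our proof borrows two more ideas. Hold-out bounds can be averaged over splits using Jensen's inequality \cite{cornec}. Sums of leave-one-out terms can be decomposed over a geometric sequence of hold-out sizes, as in the theory of uniform stability \cite{fv,bkz}. Those results do not apply here, because a thresholded average is neither convex in the runs nor uniformly stable, and because our bound must be computable without knowing $N$.

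\section{Methods}

\subsection{Bagged RESET}
\label{sec:proc}

The inputs are those of RESET, together with $\alpha,\gamma\in(0,1)$. Put
\[
K=\lceil\log_4m\rceil,\qquad
\Lambda=\log\frac{2m(K+1)^2}{\gamma},\qquad
r_l=\Big(1+\frac{4^ls}{1-s}\Big)^{-1},\qquad
b_l=1+\frac{\rho}{r_l}.
\]

\begin{enumerate}
\item For each hypothesis, compute the mean and variance of its score over the runs in which it is not a training decoy:
\[
g_i=\E[f_i(T)\mid\text{data},\ i\notin T],\qquad
\sigma_i^2=\Var[f_i(T)\mid\text{data},\ i\notin T].
\]
\item For a cutoff $t$, let $R(t)$ and $D(t)$ be the numbers of targets and of decoys with $g_i\ge t$.
\item Count the borderline hypotheses at each scale $l=0,\dots,K$:
\[
p_{il}(t)=\frac{\sigma_i^2}{\sigma_i^2+4^l(g_i-t)^2},\qquad
B_l^{\pm}(t)=\sum_{i\in\mathcal{L}^{\pm}}p_{il}(t),
\]
where $p_{il}=0$ if $\sigma_i=0$. Thus $B_l^{\pm}(t)$ is a soft count of the targets, or decoys, within $2^{-l}$ standard deviations of $t$.
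\item Put $Q_0=D+B_0^-$ and $Q_l=B_{l-1}^-$ for $l\ge1$. The correction is
\begin{equation}
\label{eq:gamma}
\Gamma(t)=\min_{0\le k\le K}\Big\{B_k^+(t)+\rho B_k^-(t)+\frac32\sum_{l=0}^k\Big(\sqrt{\rho\,b_l\Lambda\,Q_l(t)}+b_l\Lambda\Big)\Big\}.
\end{equation}
\item Report the largest list $\{i\in\Lp:g_i\ge t\}$ over all $t$ with $\rho D(t)+\Gamma(t)\le\alpha R(t)$. If there is no such $t$, report nothing.
\end{enumerate}

The output is a deterministic function of the data. Section~\ref{sec:finite} treats the case in which Step 1 is approximated by finitely many runs.

Some correction is needed, even though $g_i$ does not depend on $L_i$. Take $f_i(T)=|T|$ for all $i$. Each single run ties all the hypotheses, but after averaging every target scores $s|\Lm|$ and every decoy scores $s(|\Lm|-1)$. If all hypotheses are true nulls with fair labels, ordinary SSS+ applied to the $g_i$ thus has FDR tending to one. This is the leakage familiar from leave-one-out target encoding \cite{catboost}.

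\subsection{Bagged RESET controls the FDR or FDX}
\label{sec:control}

We use the same assumption as \cite{fnk}.

\begin{assumption}
\label{ass}
Given $W$, $\mathbf{x}$ and $(L_i)_{i\notin N}$, the labels $(L_i)_{i\in N}$ are independent, with $c_i:=\PP(L_i=1)\le c_0$.
\end{assumption}

We condition on these variables throughout. Following a device from \cite[Appendix B]{fnk}, we generate the true null labels in two stages. Each $i\in N$ is declared \emph{live} with probability $c_i/c_0$. A live null is then a target with probability $c_0$, and the other nulls are decoys. We also condition on the set of live nulls, and write $N^+$ and $N^-$ for its targets and decoys. Every true null target belongs to $N^+$.

The proof compares the averaged scores with a sequence of imagined runs that hold out fewer and fewer decoys. Let $U_1,\dots,U_m$ be independent uniform variables on $[0,1]$, and set
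\[
T_l=\{j\in\Lm:U_j>r_l\},\qquad l=0,\dots,K.
\]
These sets increase with $l$. Since $r_0=1-s$, the set $T_0$ is distributed as $T$. For $S\subseteq[m]$, let $F_{il}(S)$ be the mean of $f_i(S')$, where $S'$ keeps each element of $S$ independently with probability $s/(1-r_l)$. Define
\[
Y_{il}=F_{il}(T_l\setminus\{i\}),\qquad J_{il}(t)=1\{Y_{il}\ge t\},\qquad I_i(t)=1\{g_i\ge t\}.
\]
A subscript $L$ denotes conditioning on the labels. The first lemma says that only borderline hypotheses are likely to cross the cutoff at the fine scales.

\begin{lemma}
\label{lem:cross}
For all $i$, $l$ and $t$, $\ \PP_L\{J_{ik}(t)\ne I_i(t)\text{ for some }l\le k\le K\}\le p_{il}(t)$.
\end{lemma}

\begin{proof}
Fix the labels and delete $i$ from all the sets. Given $T_l,\dots,T_K$, the set $T_0$ keeps each element of $T_l$ independently with probability $s/(1-r_l)$. Hence $Y_{il}=\E_L[Y_{i0}\mid T_l,\dots,T_K]$. The sequence $Y_{iK},\dots,Y_{i0}$ is therefore a martingale with mean $g_i$, and $\Var_L Y_{i0}\le\sigma_i^2$.

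Expand $Y_{i0}$ in the orthonormal basis formed by products of the variables
\[
\chi_j=\frac{1\{j\in T_0\}-s}{\sqrt{s(1-s)}},\qquad j\in\Lm\setminus\{i\}.
\]
Conditioning on $T_l$ replaces each $\chi_j$ by its conditional mean. These conditional means are independent and centered, with variance $sr_l/\{(1-s)(1-r_l)\}=4^{-l}$. Their products remain orthogonal, so $v:=\Var_LY_{il}\le4^{-l}\sigma_i^2$.

The claim is immediate if $\sigma_i=0$ or $g_i=t$. Otherwise let $d=|g_i-t|$. A crossing requires the martingale to move at least $d$ from $g_i$ towards $t$. Doob's inequality for the submartingale $\{\pm(Y_{ik}-g_i)+v/d\}^2$, with the appropriate sign, bounds this probability by $v/(v+d^2)\le p_{il}(t)$.
\end{proof}

Next let $w_{i0}=J_{i0}$ and $w_{il}=J_{il}-J_{i,l-1}$ for $l\ge1$, so that $w_{il}(t)\in\{-1,0,1\}$. Put
\[
S_l(t)=\sum_{i\in N^+}\E_Lw_{il}(t)-\rho\sum_{j\in N^-}\E_Lw_{jl}(t),\qquad
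M_l(t)=\sum_{j\in N^-}\E_L|w_{jl}(t)|.
\]
The second lemma applies RESET's conditional independence argument at a single scale.

\begin{lemma}
\label{lem:level}
Let $\lambda>0$ and $1/a=b_l\{1+1/(2\lambda)\}$. Under Assumption~\ref{ass},
\[
\E\sup_t\exp\big[a\{S_l(t)-\lambda\rho M_l(t)\}\big]\le2m.
\]
\end{lemma}

\begin{proof}
Write $\omega_l=\rho/r_l$ and $b=b_l=1+\omega_l$. Condition on $T_0,\dots,T_l$. This fixes $w_{il}(t)$ for all $i\notin T_l$ and all $t$. The live nulls outside $T_l$ have independent labels, and each is a target with probability $c_0/\{c_0+(1-c_0)r_l\}=\omega_l/b$. Consider
\[
Z(t)=\sum_{i\in N^+}w_{il}(t)-\omega_l\sum_{j\in N^-\setminus T_l}\{w_{jl}(t)+\lambda|w_{jl}(t)|\}.
\]
The conditional mean of $e^{aZ(t)}$ is a product of factors
\[
\frac1b\big\{\omega_le^{aw}+e^{-a\omega_l(w+\lambda|w|)}\big\},\qquad w\in\{-1,0,1\}.
\]
Such a factor is at most one exactly when $\psi(aw)\le a\omega_l\lambda|w|$, where $\psi(y)=-\log(b-\omega_le^y)-\omega_ly$.

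For $y<1/b$ we have $be^{-y}-\omega_l\ge1-by>0$. So $\psi$ is defined there, $\psi(0)=\psi'(0)=0$, and
\[
\psi'(y)=\frac{\omega_l}{be^{-y}-\omega_l}-\omega_l\le\frac{\omega_lby}{1-by}.
\]
Integrating gives $\psi(a)\le\omega_lba^2/\{2(1-ab)\}=a\omega_l\lambda$. For $y\le0$ we have $\psi''=(\psi'+\omega_l)(\psi'+b)\le\omega_lb$, so $\psi(-a)\le\omega_lba^2/2\le a\omega_l\lambda$. Hence $e^{aZ(t)}$ has conditional mean at most one.

As $t$ varies, the vector $(w_{il}(t))_{i\notin T_l}$ takes at most $2m$ values. Indeed, for $l=0$ it changes at no more than $m$ points. For $l\ge1$ it changes at no more than $2m$ points and vanishes at both ends. Therefore $\E\sup_te^{aZ(t)}\le2m$.

Now condition on the labels instead. The weight $w_{jl}(t)$ does not involve $U_j$, and a decoy lies outside $T_l$ with probability $r_l$. Thus $\E_LZ(t)=S_l(t)-\lambda\rho M_l(t)$, and Jensen's inequality completes the proof.
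\end{proof}

Let $V(t)$ be the number of true null targets with $g_i\ge t$. Our main result is a simultaneous bound in the sense of \cite{kr}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, for every learner,
\[
\PP\{V(t)\le\rho D(t)+\Gamma(t)\text{ for all }t\in\mathbb{R}\}\ge1-\gamma.
\]
Consequently, Bagged RESET satisfies $\PP(\mathrm{FDP}>\alpha)\le\gamma$. When run with $(\alpha-\alpha/m,\ \alpha/m)$ in place of $(\alpha,\gamma)$, it controls the FDR at level $\alpha$.
\end{theorem}

The proof, like those of the remaining results, is in Appendix~\ref{app}. In outline, the sums $S_l$ telescope, Lemma~\ref{lem:level} bounds each of them, and Lemma~\ref{lem:cross} turns those bounds into observable ones. The imagined runs never have to be carried out.

\subsection{Finitely many runs}
\label{sec:finite}

Suppose the scores lie in $[0,1]$ and we make a fixed number of independent runs. Let $\hat g_i$ and $\hat\sigma_i^2$ be the sample mean and unbiased sample variance over the $n_i$ runs with $i\notin T$. Put $\varepsilon_i=\{2\log(3m/\gamma')/(n_i-1)\}^{1/2}$, with $\varepsilon_i=\infty$ if $n_i\le1$.

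Theorem 10 of \cite{mp} states that, for such a sample, $\sigma_i\le\hat\sigma_i+\{2\log(1/\delta)/(n_i-1)\}^{1/2}$ with probability at least $1-\delta$. Together with Hoeffding's inequality, it shows that with probability at least $1-\gamma'$,
\[
|\hat g_i-g_i|\le\varepsilon_i\quad\text{and}\quad\sigma_i\le\hat\sigma_i+\varepsilon_i\qquad\text{for all }i.
\]
In Steps 2--5, list only the targets with $\hat g_i-\varepsilon_i\ge t$, and replace $D(t)$ and each $p_{il}(t)$ by their largest values over these ranges. On the event above, this shrinks each list and enlarges its bound. So $\PP(\mathrm{FDP}>\alpha)\le\gamma+\gamma'$ for any number of runs.

\section{Power comparisons}

From here on, $C$ denotes a constant that depends only on $c_0$ and $s$.

\subsection{The size of the correction}

\begin{proposition}
\label{prop:size}
The following hold for every dataset and every $n$ with $\Lambda\le n\le\Lambda m^{3/2}$.
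\begin{enumerate}
\item[(a)] Suppose that, for each $h\ge(\Lambda/n)^{1/3}$, at most $nh$ hypotheses have $\sigma_i>0$ and $|g_i-t|\le h\sigma_i$. Then $\Gamma(t)\le C\{\sqrt{\Lambda D(t)}+n^{2/3}\Lambda^{1/3}\}$.
\item[(b)] If $\sum_i\sigma_i\le n$, then $\int_0^1\Gamma(t)\,dt\le C\{\sqrt{\Lambda D(0)}+n^{2/3}\Lambda^{1/3}\}$.
\end{enumerate}
\end{proposition}

The first term is the ordinary sampling error of a decoy count. The second is the price of averaging, and it shrinks when the runs agree with one another. If (a) holds with $n$ of order $m$, and $R(t)$ is also of order $m$, the correction raises the estimated FDP by $O\{(\Lambda/m)^{1/3}\}$.

The exponent $2/3$ is already needed for a histogram classifier, which scores a hypothesis lower when its bin holds more training decoys.

\begin{theorem}
\label{thm:lower}
Let $c_0=s=1/2$. Divide $m=100q^3$ true nulls with independent fair labels into $q$ bins of size $\nu=100q^2$. For $i$ in bin $G$, let $f_i(T)=(\nu/2-2|T\cap G|)/\sqrt\nu$. Then all $\sigma_i\le1$, and for all large $q$ and every $t\in[0,1]$,
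\[
\PP\{V(t)\ge D(t)+m^{2/3}/60\}\ge0.85.
\]
\end{theorem}

In this example, any $1-\gamma$ upper confidence bound on $V(t)$ must exceed the decoy count by $m^{2/3}/60$ with probability at least $0.85-\gamma$. This matches Proposition~\ref{prop:size}(b), with $n=m$, up to a factor of order $\Lambda^{1/3}$.

\subsection{Comparison with RESET}
\label{sec:lossless}

Averaging raw scores need not preserve the power of the individual runs, since a few poor runs with extreme scores can dominate the mean. To obtain a guarantee for every learner, we let each run vote for its own list, and we let the cutoff vary with $W$. Fix a learner $f$, a level $0<\alpha'<\alpha$ and an integer $1\le H\le m$. \emph{Stratified Bagged RESET} has two parts.

\begin{enumerate}
\item Define a voting learner $f'$, to be used with training probability $s'=(1+s)/2$. Given its training set $T'$, it keeps each element with probability $s/s'$ to form $T$. It then ranks the hypotheses outside $T$ by $f(T)$, as RESET would. Let $A'_u$ count the elements of $T'$ among the first $u$, and put
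\[
\tau'=\max\{u\ge0:2A'_u\le\beta u+\delta\},\qquad
\beta=\frac{\alpha'}{\omega+\alpha'},\qquad
\delta=\sqrt{2m\log(2m)}.
\]
The first $\tau'$ hypotheses receive the score $f'_i=1$, and the others receive $0$.

\item Divide the hypotheses by $W$ into $H$ strata of size at most $\lceil m/H\rceil$. For stratum $h$, compute $R_h$, $D_h$ and $\Gamma_h$ as in Section~\ref{sec:proc}, using $s'$, $\gamma/H$, and the learner that equals $f'$ on the stratum and $-1$ elsewhere. Choose $t_1,\dots,t_H\in[0,1]$ to maximize $\sum_hR_h(t_h)$ subject to
\begin{equation}
\label{eq:strata}
\sum_h\phi_h(t_h)\le0,\qquad \phi_h=\rho D_h+\Gamma_h-\alpha R_h,
\end{equation}
breaking ties by a fixed rule. Report the union of the $H$ lists, or nothing if \eqref{eq:strata} is infeasible.
\end{enumerate}

\begin{theorem}
\label{thm:lossless}
Stratified Bagged RESET is a deterministic function of the data, and under Assumption~\ref{ass} it satisfies $\PP(\mathrm{FDP}>\alpha)\le\gamma$. Let $\mu$ be the mean number of discoveries, given the data, of RESET with learner $f$, training probability $s$, and SSS+ at level $\alpha'$. For every learner and every dataset with
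\[
(\alpha-\alpha')\,\mu\ge C\,m^{2/3}\{H\log(m/\gamma)\}^{1/3},
\]
the procedure makes at least $\mu-2m/H-3$ discoveries.
\end{theorem}

For example, fix $\gamma$ and take $H=\lceil m^{1/4}\rceil$ and $\alpha'=\alpha-m^{-1/4}\log m$. Along any sequence of datasets with $\mu/m$ bounded away from zero, the procedure makes at least $(1-o(1))\mu$ discoveries. This statement involves no model for the data. It also holds for the FDR version, obtained as in Theorem~\ref{thm:main}.

\subsection{Comparison with e-value averaging}

Averaged scores can also carry information that no single run has. Consider an idealized peptide detection problem with $4^\nu$ proteins of $\nu$ peptides each. Each protein is present independently with probability $(3/5)^\nu$. The peptides of a present protein are false nulls and are all targets. The remaining peptides are true nulls with independent fair labels. The scores $W$ are constant, and the side information names each peptide's protein.

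\begin{theorem}
\label{thm:evalue}
In this problem let $c_0=s=1/2$, fix $\alpha$ and $\gamma$, and let $\nu\to\infty$.
\begin{enumerate}
\item[(a)] Let $f_i(T)$ indicate that the protein of peptide $i$ has no training decoy. Then Bagged RESET, in either its FDX or its FDR version, discovers every false null with probability tending to one.
\item[(b)] For any learner, any number of runs and any level in \eqref{eq:sss}, e-BH at level $\alpha$ applied to RESET's averaged e-values makes a discovery with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

In a single run, too many absent proteins escape detection because none of their decoys was chosen for training. An e-value is computed within a run and so pays for those escapes, whereas averaging the scores removes them first. Note that both methods use the same $s$ here. A value of $s$ closer to one would also reduce the escapes.

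\section{Discussion}

RESET's random split can be averaged out at the level of scores. Every decoy then serves both for training and for estimation, and finite-sample FDR or FDX control survives for any learner. The price is a correction that is of lower order when the discovery list is large.

Our results are theoretical. We have run no experiments and have not optimized the constants. For $c_0=s=1/2$, $m=10^5$ and $\gamma=0.1$, the correction \eqref{eq:gamma} is at least $11\sqrt{D(t)}$. The bound is therefore conservative when only hundreds of decoys pass the cutoff, and a single run of RESET may well be more powerful there. Also, we remove only the randomness of the split and the learner. Any randomness used to generate the decoys remains.

Two questions about rates are left open. We do not know whether the factor $\Lambda^{1/3}$ is needed in a simultaneous bound. Nor do we know whether the loss of about $m^{3/4}$ discoveries in Theorem~\ref{thm:lossless} can be reduced to $m^{2/3}$ for stratified cutoffs.

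\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:level} and Markov's inequality for each $l\in\{0,\dots,K\}$ and each $\lambda\in\{1,2^{-1},\dots,2^{-K}\}$. With probability at least $1-2m(K+1)^2e^{-\Lambda}=1-\gamma$,
\begin{equation}
\label{eq:event}
S_l(t)\le\lambda\rho M_l(t)+b_l\Lambda\Big(1+\frac1{2\lambda}\Big)\quad\text{for all these $l$ and $\lambda$, and all $t$.}
\end{equation}
Work on this event, and fix $t$.

Write $y=\rho M_l$, $z=b_l\Lambda$ and $\lambda_*=\sqrt{z/(2y)}$. Since $M_l\le m$, $b_l\ge\rho$ and $\Lambda\ge2$, we have $\lambda_*\ge m^{-1/2}\ge2^{-K}$. If $\lambda_*\le1$, some $\lambda$ in the grid is within a factor $\sqrt2$ of $\lambda_*$, and for it $\lambda y+z/(2\lambda)\le\frac32\sqrt{yz}$. Otherwise $y<z/2$, and $\lambda=1$ gives $y+z/2\le\sqrt{yz}+z/2$. In both cases \eqref{eq:event} yields
\[
S_l\le\tfrac32\big(\sqrt{\rho\,b_l\Lambda M_l}+b_l\Lambda\big).
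\]
Lemma~\ref{lem:cross} gives $\E_Lw_{j0}\le I_j+p_{j0}$ and, for $l\ge1$, $\E_L|w_{jl}|\le p_{j,l-1}$. Hence $M_l\le Q_l$.

For each $k$ we have $\sum_{l\le k}w_{il}=J_{ik}$. Therefore
\[
V=\sum_{i\in N^+}I_i=\sum_{l=0}^kS_l+\rho\sum_{j\in N^-}\E_LJ_{jk}+\sum_{i\in N^+}(I_i-\E_LJ_{ik}).
\]
By Lemma~\ref{lem:cross}, the last two terms are at most $\rho(D+B_k^-)$ and $B_k^+$. Minimizing over $k$ gives $V\le\rho D+\Gamma$. This inequality does not refer to the live set, so we may remove the conditioning.

On the same event, the reported list has $V(t)\le\alpha R(t)$, which proves FDX control. With the modified parameters, $\E[\mathrm{FDP}]\le(\alpha-\alpha/m)+\alpha/m=\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:size}}

Choose $k$ with $2^k\le(n/\Lambda)^{1/3}<2^{k+1}$. The range of $n$ ensures $0\le k\le K$. Suppose that $B_l^++B_l^-\le4n2^{-l}$ for all $l\le k$. Since $b_l\le C4^l$, the expression in braces in \eqref{eq:gamma} is then at most
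\[
C\Big\{n2^{-k}+\sqrt{\Lambda D}+\sum_{l=0}^k\big(\sqrt{\Lambda n2^l}+4^l\Lambda\big)\Big\}
\le C\big\{\sqrt{\Lambda D}+n^{2/3}\Lambda^{1/3}\big\}.
\]

For (a), let $\eta=2^{-l}\ge(\Lambda/n)^{1/3}$. For every $h\ge0$, at most $n(h+\eta)$ hypotheses have $\sigma_i>0$ and $|g_i-t|\le h\sigma_i$. Integrating this count against $-\frac{d}{dh}(1+h^2/\eta^2)^{-1}$ gives $B_l^++B_l^-\le(1+\pi/2)n\eta$, as required.

For (b), note that $\int_{\mathbb R}p_{il}(t)\,dt=\pi\sigma_i2^{-l}$. So the required bound holds for the average of $B_l^++B_l^-$ over $t\in[0,1]$. For fixed $k$, the expression in braces is increasing and concave in $D$ and the $B_l^\pm$. Jensen's inequality and $D(t)\le D(0)$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $d_G\sim\mathrm{Bin}(\nu,1/2)$ be the number of decoys in bin $G$. A target in $G$ has $g_i=(\nu/2-d_G)/\sqrt\nu$, and a decoy has $g_i=(\nu/2-d_G+1)/\sqrt\nu$. In both cases $\sigma_i^2\le d_G/\nu\le1$. With $a=\lfloor\nu/2-t\sqrt\nu\rfloor$,
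\[
V(t)-D(t)=\sum_G(\nu-2d_G)\,1\{d_G\le a\}-(a+1)\,\#\{G:d_G=a+1\}.
\]
Each value of $d_G$ has probability at most $\nu^{-1/2}=1/(10q)$. So the last count is zero with probability at least $0.9$.

Every term of the first sum is nonnegative, and each bin with $d_G\le\nu/2-\sqrt\nu$ contributes at least $2\sqrt\nu=20q$. The probability of that event tends to $\Phi(-2)>0.022$, where $\Phi$ is the standard normal CDF. Hence, with probability tending to one, there are at least $0.02q$ such bins. The sum is then at least $0.4q^2>m^{2/3}/60$, whatever the value of $t\in[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:lossless}}

The output depends on $f'$ only through its means and variances, so it is deterministic. By Theorem~\ref{thm:main} and a union bound, the $H$ simultaneous bounds hold together with probability at least $1-\gamma$. On that event, \eqref{eq:strata} implies $\mathrm{FDP}\le\alpha$. For the remaining claim, fix the data and let $g_i$ be the averaged scores of $f'$.

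\medskip\noindent\emph{The average vote.} The set $T$ formed inside $f'$ has the law of RESET's training set. Given $T$ and the ranking, each remaining decoy belongs to $T'$ independently with probability $(s'-s)/(1-s)=1/2$. Thus $2A'_u-A_u$ is a simple random walk with at most $m$ steps. By Hoeffding's maximal inequality, the event
\[
\mathcal E=\Big\{\max_u|2A'_u-A_u|\le\delta\Big\}
\]
has probability at least $1-2e^{-\delta^2/(2m)}=1-1/m$.

If RESET at level $\alpha'$ makes a discovery, then \eqref{eq:sss} gives $A_\tau\le\beta\tau$, and so $\tau'\ge\tau$ on $\mathcal E$. Therefore
\begin{equation}
\label{eq:targets}
\sum_{i\in\Lp}g_i=\E_L[\tau'-A_{\tau'}]\ge\mu-1.
\end{equation}
On $\mathcal E$ we also have $A_{\tau'}\le\beta\tau'+2\delta$, which rearranges to $\omega A_{\tau'}\le\alpha'(\tau'-A_{\tau'})+2\delta(\omega+\alpha')$. Moreover $2(A_{\tau'}-A'_{\tau'})\le A_{\tau'}+\delta$ on $\mathcal E$. Since $\rho/(1-s')=2\omega$,
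\begin{equation}
\label{eq:decoys}
\rho\sum_{j\in\Lm}g_j=2\omega\,\E_L[A_{\tau'}-A'_{\tau'}]\le\alpha'\sum_{i\in\Lp}g_i+(3\omega+2)\delta+2\omega,
\end{equation}
where the last term covers the complement of $\mathcal E$.

\medskip\noindent\emph{The average cutoff.} As $g_i\in[0,1]$, the two sums on the left of \eqref{eq:targets} and \eqref{eq:decoys} are $\sum_h\int_0^1R_h$ and $\sum_h\int_0^1D_h$. The value of $\Lambda$ used in each stratum is at most $C\log(m/\gamma)$. Since $\mu\le m$, the hypothesis forces $H\Lambda\le m$ once its constant is large enough. Proposition~\ref{prop:size}(b), with $n=\lceil m/H\rceil$, then gives
\[
\sum_h\int_0^1\Gamma_h(t)\,dt\le Cm^{2/3}(H\Lambda)^{1/3}.
\]
Combining this with \eqref{eq:targets}, \eqref{eq:decoys} and $\delta\le Cm^{2/3}$, we obtain
\[
\sum_h\int_0^1\phi_h(t)\,dt\le-(\alpha-\alpha')(\mu-1)+Cm^{2/3}(H\Lambda)^{1/3}\le0.
\]

\medskip\noindent\emph{Rounding.} Let $P_h=\{(R_h(t),\phi_h(t)):t\in[0,1]\}\subset\mathbb R^2$. The point $\sum_h\int_0^1(R_h,\phi_h)$ lies in the sum of the convex hulls of the $P_h$. The Shapley--Folkman lemma \cite{starr} states that any such point in $\mathbb R^2$ can be written as $\sum_hz_h$, with each $z_h$ in the convex hull of $P_h$ and with $z_h\in P_h$ for all but at most two indices.

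Replace each exceptional $z_h$ by a point of $P_h$ whose second coordinate is no larger. This preserves \eqref{eq:strata} and lowers the sum of the first coordinates by at most $2\lceil m/H\rceil$. By \eqref{eq:targets}, the resulting cutoffs give at least $\mu-2m/H-3$ discoveries. \qed

\subsection{Proof of Theorem~\ref{thm:evalue}}

(a) Here $m=\nu4^\nu$, so $K\ge\nu$, and $\Lambda=O(\nu)$ in both versions. There are $(1+o_P(1))\,\nu(12/5)^\nu$ false nulls, each with $g_i=1$ and $\sigma_i=0$. A true null whose protein has $d$ other decoys has $g_i=2^{-d}$ and $\sigma_i^2=g_i(1-g_i)$.

Take $t=3/4$, so that $p_{il}\le16\cdot4^{-l}g_i$. We have $\E\sum_{i\in N}g_i\le m(3/4)^{\nu-1}=O(\nu3^\nu)$ and $\E D(t)\le m2^{-\nu}=\nu2^\nu$. Choosing $k=\lceil\nu/2\rceil$ in \eqref{eq:gamma} gives
\[
D(t)+\Gamma(t)=O_P(\nu2^\nu+\nu^23^{\nu/2})=o_P\{R(t)\}.
\]
So this cutoff is accepted with probability tending to one.

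(b) If e-BH makes $R\ge1$ discoveries, each has averaged e-value at least $m/(\alpha R)$, so the averaged e-values sum to at least $m/\alpha$. The probability of a discovery is thus at most $(\alpha/m)\,\E\sum_ie_i$, where the $e_i$ come from a single run. The true nulls satisfy $\E\sum_{i\in N}e_i\le m$; this is the inequality on which the method's validity rests \cite{bc,rb}. Since $A_u$ is nondecreasing, the false nulls satisfy
\begin{equation}
\label{eq:false}
\frac1m\sum_{i\notin N}e_i\le\sum_{u}\frac{1\{\text{the $u$th ranked hypothesis is a false null}\}}{2(1+A_u)}.
\end{equation}

Condition on $T$ and the ranking. The proteins remain independent. A protein with a training decoy is absent. An absent protein has no training decoy with probability $(3/4)^\nu$, so by Bayes' rule every protein is present with conditional probability at most $(4/5)^\nu$. For $\nu\ge7$, each ranked hypothesis is therefore a decoy with probability at least $\{1-(4/5)^\nu\}/3\ge1/4$.

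The first $u$ positions meet at least $n=\lceil u/\nu\rceil$ proteins. Select one of these positions from each of $n-1$ proteins other than that of position $u$. Given that position $u$ holds a false null, $A_u$ then stochastically dominates a $\mathrm{Bin}(n-1,1/4)$ variable. So the conditional mean of $1/(1+A_u)$ is at most $4/n\le4\nu/u$. The mean of \eqref{eq:false} is consequently at most $2\nu(4/5)^\nu(1+\log m)$, which tends to zero. \qed

\begin{thebibliography}{99}
\small
\bibitem{bc} R. F. Barber and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem{bashari} M. Bashari, A. Epstein, Y. Romano and M. Sesia (2023). Derandomized novelty detection with FDR control via conformal e-values. \emph{NeurIPS}.
\bibitem{blain} A. Blain, B. Thirion, O. Grisel and P. Neuvial (2023). False discovery proportion control for aggregated knockoffs. \emph{NeurIPS}.
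\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. \emph{COLT}.
\bibitem{breiman} L. Breiman (1996). Bagging predictors. \emph{Mach. Learn.} 24.
\bibitem{cornec} M. Cornec (2010). Estimating subagging by cross-validation. arXiv:1011.5142.
\bibitem{fv} V. Feldman and J. Vondr\'ak (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}.
\bibitem{fnk} J. Freestone, W. S. Noble and U. Keich (2024). A semi-supervised framework for diverse multiple hypothesis testing scenarios. arXiv:2411.15771.
\bibitem{kr} E. Katsevich and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.
\bibitem{lpr} J. Lee, I. Popov and Z. Ren (2025). Full conformal novelty detection. arXiv:2501.02703.
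\bibitem{lb} R. Liang and R. F. Barber (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
\bibitem{luo} D. Luo, A. Ebadi, K. Emery, Y. He, W. S. Noble and U. Keich (2023). Competition-based control of the false discovery proportion. \emph{Biometrics} 79.
\bibitem{mp} A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. \emph{COLT}.
\bibitem{mv} F. Mordelet and J.-P. Vert (2014). A bagging SVM to learn from positive and unlabeled examples. \emph{Pattern Recognit. Lett.} 37.
\bibitem{pm} B. Perets and S. Mannor (2026). Finite resources false discovery rate control in structured hypothesis spaces. arXiv:2606.15393.
\bibitem{catboost} L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush and A. Gulin (2018). CatBoost: unbiased boosting with categorical features. \emph{NeurIPS}.
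\bibitem{ramdas} A. Ramdas (2026). The stable false discovery rate. arXiv:2611.19585.
\bibitem{rb} Z. Ren and R. F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Statist. Soc. B} 86.
\bibitem{rwc} Z. Ren, Y. Wei and E. J. Cand\`es (2023). Derandomizing knockoffs. \emph{J. Am. Statist. Assoc.} 118.
\bibitem{sbw} J. A. Soloff, R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
\bibitem{starr} R. M. Starr (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37.
\bibitem{wr} R. Wang and A. Ramdas (2022). False discovery rate control with e-values. \emph{J. R. Statist. Soc. B} 84.
\bibitem{wits} H. S. Witsenhausen (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28.
\end{thebibliography}

\end{document}
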